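# A Short Proof That Markov Equivalent DAGs Can Be Counted in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wienöbst, Bannach and Liśkiewicz proved that the size of a Markov equivalence class can be computed in polynomial time. We give a short proof of this theorem. It rests on a signed recurrence whose coefficients are read off the parent sets of a single orientation and whose subproblems are ordinary connected components. The proof needs no clique trees, forbidden prefixes or computation of implied edge directions. The resulting algorithm uses $O(n^3)$ arithmetic operations.

## 1. Introduction

A directed acyclic graph (DAG) describes a causal model through the conditional independences it imposes. Different DAGs can impose the same ones, and they then belong to the same *Markov equivalence class* (MEC). Verma and Pearl (1990) characterized this equivalence graphically, and Andersson et al. (1997) described the partially directed graphs, called CPDAGs, that represent the classes. The size of an MEC measures how much observations leave undecided about the causal structure.

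Computing this size reduces to counting the acyclic moral orientations (AMOs) of a chordal graph. He et al. (2015) did so by branching on the source vertex, and Talvitie and Koivisto (2019) made that recursion singly exponential. The first polynomial-time method was the *Clique-Picking* algorithm of Wienöbst et al. (2021, 2023). Sharma (2023) adapted it to background knowledge, and Liu et al. (2025) accelerated the generation of its subproblems.

| | Approach | Operations |
|---|---|---|
| He et al. (2015) | Root-picking | $O(n!)$ |
| Talvitie and Koivisto (2019) | Memoized root-picking | $O(2^n n^4)$ |
| Wienöbst et al. (2021, 2023) | Clique-Picking | $O(k^2(n+m))$ |
| This paper | Signed recurrence | $O(k(n+m)+k^3)$ |

*Table 1: Selected bounds for a connected chordal graph with $n$ vertices, $m$ edges and $k\le n$ maximal cliques.*

To our knowledge, the existing proofs of a polynomial bound all build on Clique-Picking. It places a maximal clique first in a topological ordering and recurses on the edges that remain undirected. Its analysis has three substantial parts:

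1. A modified graph search identifies the undirected edges and shows that their components can be oriented independently.
2. An AMO may start with several maximal cliques. One is singled out by ordering certain subtrees ("flowers") of a rooted clique tree, and a second recursion counts permutations that avoid forbidden prefixes.
3. The subproblems at all depths are matched with flowers to bound their number.

### Our Contributions

We give a proof of the main theorem of Wienöbst et al. (2023) that needs none of these steps.

**Theorem 1 (Main).** *There is a deterministic algorithm that, given any CPDAG $C$, computes the size of the MEC represented by $C$ in time polynomial in the size of $C$.*

Their statement refers to an algorithm that multiplies the outputs of Clique-Picking over the undirected components of $C$. We keep the product and replace the subroutine by Algorithm 1 below. This loses nothing in run time.

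**Theorem 2.** *On a connected chordal graph with $n$ vertices, $m$ edges and $k$ maximal cliques, Algorithm 1 can be implemented with $O(k(n+m)+k^3)$ operations on integers of $O(n\log n)$ bits.*

The idea is to count an AMO at *every* clique it starts with, using integer weights that add up to one. Each vertex $v$ gives weight $-1$ to its parent set and weight $+1$ to that set together with $v$. An AMO starts with one of these two cliques exactly when it starts with the other, so all terms cancel except at the source. The total weights are the same for all AMOs, and so one AMO suffices to compute them.

Several ingredients come from earlier work. Placing a whole clique first, at the price of a factorial, is the idea of Wienöbst et al. The weight function is, up to sign and two fixed terms, the *standard imset* of Studený (2005). Dynamic programming over the components left by separators is familiar from treewidth algorithms (Arnborg et al., 1987; Bouchitté and Todinca, 2001). Our contribution is the cancellation in Lemma 10 and the recurrence it yields.

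Section 2 fixes notation and states the two classical facts we use. Section 3 contains the entire proof of Theorem 1. Section 4 notes a consequence for sampling, and Section 5 concludes. The finer accounting for Theorem 2 is deferred to Section 6.

## 2. Preliminaries

Let $G=(V,E)$ be an undirected graph. A *clique* is a possibly empty set of mutually adjacent vertices. For $U\subseteq V$, let $N(U)$ be the set of vertices outside $U$ that have a neighbor in $U$. We call $U$ *connected* if it is nonempty and induces a connected subgraph. The *components* of $U$ are its maximal connected subsets. The graph is *chordal* if it has no induced cycle of length at least four.

In an orientation, $\mathrm{Pa}(v)$ is the set of parents of $v$, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ is the *family* of $v$. An *acyclic moral orientation* (AMO) of $G$ is an acyclic orientation in which every parent set, and hence every family, is a clique. Equivalently, it is acyclic and has no *v-structure*, that is, no induced $a\to b\leftarrow c$. We write $\#\mathrm{AMO}(G)$ for the number of AMOs.

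An MEC consists of all DAGs with a given underlying undirected graph and given v-structures. Its CPDAG $C$ directs the edges on which all members agree and leaves the others undirected. We write $[C]$ for the class. The *undirected components* of $C$ are the connected components left by deleting its directed edges.

The following two facts also underlie Clique-Picking.

**Fact 3 (Andersson et al., 1997).** *The undirected components of a CPDAG $C$ are chordal. The members of $[C]$ are exactly the graphs obtained by replacing each undirected component by one of its AMOs. Hence*

$$|[C]|=\prod_{G\text{ undirected component of }C}\#\mathrm{AMO}(G).\tag{1}$$

**Fact 4 (Tarjan and Yannakakis, 1984).** *Visit the vertices of a chordal graph, always choosing an unvisited vertex with the most visited neighbors and breaking ties arbitrarily. Directing every edge towards its later endpoint gives an AMO. One such AMO can be found in linear time.*

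From now on, $G=(V,E)$ is a fixed connected chordal graph with $n$ vertices and $m$ edges.

## 3. The Signed Counting Algorithm

### 3.1 Definitions and Two Basic Properties

**Definition 5.** For an AMO $\alpha$ of $G$, the *weight* of a set $K\subseteq V$ is

$$w_\alpha(K)=|\{v\in V:\mathrm{Fa}(v)=K\}|-|\{v\in V:\mathrm{Pa}(v)=K\}|.$$

At most $2n$ sets have nonzero weight, and all of them are cliques. The next lemma is a special case of the invariance of the standard imset. The sums in its proof are essentially the characteristic imset of Studený et al. (2010).

**Lemma 6.** *The function $w_\alpha$ is the same for all AMOs $\alpha$ of $G$.*

*Proof.* For $T\subseteq V$, consider $\sum_{K\supseteq T}w_\alpha(K)$. A vertex $v$ contributes $1$ to this sum if $v\in T\subseteq\mathrm{Fa}(v)$, and $0$ otherwise. If $T$ is a nonempty clique, there is exactly one such vertex, the last vertex of $T$ in $\alpha$. For all other $T$ there is none. So these sums do not depend on $\alpha$, and they determine $w_\alpha(T)$ by downward induction on $|T|$. ∎

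We therefore write $w$ for $w_\alpha$. Our subproblems ask in how many ways a set $U$ can be oriented if it comes after all other vertices.

**Definition 7.** For $U\subseteq V$, let $\mathcal A(U)$ be the set of acyclic orientations of the edges with at least one endpoint in $U$ such that

- all edges between $N(U)$ and $U$ point into $U$, and
- $\mathrm{Pa}(v)$ is a clique of $G$ for every $v\in U$.

Put $f(U)=|\mathcal A(U)|$.

Thus $f(V)=\#\mathrm{AMO}(G)$ and $f(\emptyset)=1$. Each of the edges concerned meets exactly one component of $U$, and under the first condition a directed cycle would lie inside one component. Therefore

$$f(U)=\prod_{B\text{ component of }U}f(B).\tag{2}$$

For $U=V$, the next lemma is the familiar fact that an AMO has a unique source (see He et al., 2015).

**Lemma 8.** *Let $U$ be connected and $\alpha\in\mathcal A(U)$. Then exactly one $v\in U$ has $\mathrm{Pa}(v)=N(U)$.*

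*Proof.* By acyclicity, some $s\in U$ has no parent in $U$. We claim that every $x\in(U\cup N(U))\setminus\mathrm{Fa}(s)$ has a parent in $U$.

Take a shortest path $s=x_0,\dots,x_r=x$ among those with $x_0,\dots,x_{r-1}\in U$. Its first edge is directed $s\to x_1$, since $x_1\in U$ or $x_1=x$. If $x_{i-1}\to x_i$ and $i<r$, then $x_i\to x_{i+1}$, because $x_{i-1}$ and $x_{i+1}$ are nonadjacent and $\mathrm{Pa}(x_i)$ is a clique. Hence $x_{r-1}\to x$, which proves the claim.

Vertices of $N(U)$ have no parent in $U$, so the claim gives $\mathrm{Pa}(s)=N(U)$. It also shows that every other vertex of $U$ has a parent in $U$, so its parent set is not $N(U)$. ∎

### 3.2 The Counting Formula

In this subsection, $U$ is a connected set and $S=N(U)$.

**Definition 9.** A *prefix* of $\alpha\in\mathcal A(U)$ is a clique $K$ with $S\subseteq K\subseteq S\cup U$ that contains all parents of the vertices in $K\cap U$.

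**Lemma 10.** *For every $\alpha\in\mathcal A(U)$, the weights of the prefixes of $\alpha$ other than $S$ sum to $1$.*

*Proof.* Extend $\alpha$ by orienting the edges inside $V\setminus U$ as in some AMO of $G$. No edge leaves $U$, so the result is acyclic and all its parent sets are cliques. It is thus an AMO, and by Lemma 6 we may compute $w$ from it.

A prefix other than $S$ meets $U$, while the family of a vertex outside $U$ does not. The sum in question is therefore

$$|\{v\in U:\mathrm{Fa}(v)\text{ is a prefix}\}|-|\{v\in U:\mathrm{Pa}(v)\text{ is a prefix other than }S\}|.$$

For $v\in U$, the set $\mathrm{Fa}(v)$ is a prefix if and only if $\mathrm{Pa}(v)$ is one. Indeed, both are cliques in $S\cup U$, and they differ only in $v$. This vertex is not in $S$, has all its parents in both sets, and is a parent of no vertex in either set.

The difference above thus counts the vertices $v\in U$ with $\mathrm{Pa}(v)=S$. By Lemma 8 it equals $1$. ∎

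**Proposition 11.** *For every connected $U\subseteq V$, with $S=N(U)$,*

$$f(U)=\sum_{S\subsetneq K\subseteq S\cup U}w(K)\cdot|K\cap U|!\cdot f(U\setminus K).\tag{3}$$

*Proof.* Sum Lemma 10 over all $\alpha\in\mathcal A(U)$. Only cliques have nonzero weight, so it remains to show that a clique $K$ with $S\subsetneq K\subseteq S\cup U$ is a prefix of exactly $|K\cap U|!\cdot f(U\setminus K)$ members of $\mathcal A(U)$.

In such a member, all edges between the three sets

$$S,\qquad K\cap U,\qquad U\setminus K$$

point from left to right. It is therefore determined by a linear order of the clique $K\cap U$ and a member of $\mathcal A(U\setminus K)$. Conversely, every such pair gives a member of $\mathcal A(U)$ with prefix $K$: the left-to-right edges create no cycle, and the parents of each vertex of $K\cap U$ lie in the clique $K$. ∎

**Example 12.** We take the running example of Wienöbst et al. (2023), writing sets as strings. The graph has the maximal cliques $123$, $2345$ and $2356$. The order $1,\dots,6$ gives an AMO with the following parent sets and families.

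| $v$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathrm{Pa}(v)$ | $\emptyset$ | 1 | 12 | 23 | 234 | 235 |
| $\mathrm{Fa}(v)$ | 1 | 12 | 123 | 234 | 2345 | 2356 |

So $w$ is $+1$ on $123$, $2345$ and $2356$, it is $-1$ on $\emptyset$, $23$ and $235$, and it vanishes elsewhere. We have $f(1)=f(4)=f(6)=1$. For $U=456$ we have $S=23$, and (2) and (3) give $f(456)=2!+2!-1!=3$. Finally,

$$\#\mathrm{AMO}(G)=3!\cdot3+4!+4!-2!\cdot3-3!=54.\qquad\diamond$$

### 3.3 The Algorithm

Let $\mathcal K=\{K\subseteq V:w(K)\ne0\}$. A *block* is a component of $V\setminus K$ for some $K\in\mathcal K$. Lemma 8 with $U=V$ gives $w(\emptyset)=-1$, so $V$ is a block. The algorithm evaluates (3) on the blocks.

> **Algorithm 1.** *Input:* a connected chordal graph $G=(V,E)$. *Output:* $\#\mathrm{AMO}(G)$.
>
> 1. Find one AMO of $G$, and read off $\mathcal K$ and the weights.
> 2. For each $K\in\mathcal K$, compute the list $L(K)$ of components of $V\setminus K$.
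> 3. For each block $U$, in order of increasing size, set
> $$F[U]\leftarrow\sum_{\substack{K\in\mathcal K\\ N(U)\subsetneq K\subseteq N(U)\cup U}}w(K)\cdot|K\cap U|!\prod_{\substack{B\in L(K)\\ B\subseteq U}}F[B].$$
> 4. Return $F[V]$.

*Proof of Theorem 1.* By (1), it suffices to show that Algorithm 1 is correct and runs in polynomial time.

Consider a term in step 3. As $N(U)\subseteq K$, no edge joins $U\setminus K$ to the rest of $V\setminus K$. So the components of $U\setminus K$ are exactly the members of $L(K)$ contained in $U$. They are blocks, and they are smaller than $U$ because $K$ meets $U$. By (2), (3) and induction on $|U|$, we have $F[U]=f(U)$ for every block. In particular, $F[V]=\#\mathrm{AMO}(G)$.

Step 1 takes polynomial time by Fact 4. Since $|\mathcal K|\le2n$, there are at most $2n^2$ blocks, and each requires at most $2n$ products of $O(n)$ factors. Finally, $f(B)\le|B|!$ and $\sum_K|w(K)|\le2n$. All intermediate numbers are thus at most $2n\cdot n!$ in absolute value and have $O(n\log n)$ bits. ∎

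This completes the proof of the main theorem. Theorem 2 needs only a sharper count of the blocks, which we prove in Section 6.

**Proposition 13.** *If $G$ has $k$ maximal cliques, then $|\mathcal K|\le2k$ and there are at most $2k-1$ blocks.*

## 4. Uniform Sampling

The usual passage from counting to sampling applies to the table $F$.

**Corollary 14.** *Given a CPDAG $C$, a uniformly random member of $[C]$ can be generated in expected polynomial time.*

*Proof.* By Fact 3, it suffices to sample from $\mathcal A(V)$ for each undirected component. The argument in Section 3.3 shows that, for every connected $U$, the right side of (3) factors into values of $f$ on blocks. With (2), we can therefore evaluate $f$ on any subset of $V$ in polynomial time.

Let $U$ be connected with $f(U)>0$. By Lemma 8, $N(U)$ is a clique, and $\mathcal A(U)$ is partitioned according to the vertex $s$ with $\mathrm{Pa}(s)=N(U)$. If $s\in U$ is adjacent to all of $N(U)$, its part corresponds bijectively to $\mathcal A(U\setminus\{s\})$ by restriction. All other parts are empty.

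Draw such an $s$ with probability $f(U\setminus\{s\})/f(U)$, give it the parent set $N(U)$, and recurse independently on the components of $U\setminus\{s\}$. By induction the result is uniform. There are $n$ draws, and each can be made exactly with an expected polynomial number of random bits. ∎

Wienöbst et al. (2023) have a separate sampling theorem that achieves expected linear time after preprocessing. We do not reprove that bound.

## 5. Conclusion

Markov equivalent DAGs can be counted without choosing a canonical starting clique for each of them. With the weights of the standard imset, the overcounting cancels vertex by vertex. All subproblems are components left by deleting one of at most $2n$ fixed cliques, so their number is evidently polynomial.

The CPDAG enters only through Fact 3. Hauser and Bühlmann (2012) proved the same statement for interventional essential graphs, so the algorithm also computes the sizes of interventional MECs.

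## 6. Deferred Proofs

### 6.1 Proof of Proposition 13

For a nonempty clique $S$, let $c(S)$ be the number of components $U$ of $V\setminus S$ with $N(U)=S$. We first show that

$$w(S)=1-c(S).\tag{4}$$

This is a form of the known description of the standard imset of a chordal graph by cliques and separators (Studený, 2005).

The search in Fact 4 may visit $S$ first, since each next vertex of $S$ is then adjacent to all visited vertices. In the resulting AMO, exactly one vertex has family $S$. This AMO restricts to a member of $\mathcal A(U)$ for every component $U$ of $V\setminus S$. A vertex with parent set $S$ lies in a component with $N(U)=S$, and by Lemma 8 each such component contains exactly one. This proves (4).

If $w(S)>0$, then $w(S)=1$ and $c(S)=0$. No vertex outside $S$ is then adjacent to all of $S$, so $S$ is a maximal clique. The positive weights therefore sum to at most $k$. All weights together sum to $0$, and $w(\emptyset)=-1$. Hence

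$$\sum_{S\ne\emptyset,\ w(S)<0}|w(S)|\le k-1,\tag{5}$$

and $|\mathcal K|\le k+(k-1)+1=2k$.

Now let $U\ne V$ be a component of $V\setminus K$ with $K\in\mathcal K$. Then $S=N(U)\subseteq K$ is a clique, and it is nonempty because $G$ is connected. The set $U$ is one of the components counted by $c(S)$, and there is a second one:

- If $S=K$, this follows from (4) and $w(K)\ne0$.
- Otherwise, a vertex of $K\setminus S$ lies outside $U$ and is adjacent to all of $S$. Its component in $V\setminus S$ is counted as well.

So $c(S)\ge2$ and $w(S)<0$. The number of blocks with neighborhood $S$ is at most $c(S)\le2(c(S)-1)=2|w(S)|$. By (5), there are at most $2(k-1)$ blocks other than $V$. ∎

The last estimate parallels the count of flowers by Wienöbst et al. (2023), who obtain the same bound for their subproblems.

### 6.2 Proof of Theorem 2

The parent sets and families of an AMO have total size $n+2m$. Using radix sort to collect equal sets, step 1 takes $O(n+m)$ operations. Within the same bound we tabulate the factorials up to $n!$.

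By Proposition 13, step 2 takes $O(k(n+m))$ operations. Its lists have total size $O(kn)$, so another radix sort identifies equal blocks and orders them by size within this bound.

In step 3, for each of the $O(k)$ blocks $U$, we mark $U$ and $N(U)$ and scan all members of $\mathcal K$. This finds the cliques $K$ in the sum and the numbers $|K\cap U|$ in $O(n+m)$ operations per block. For each of these $O(k)$ cliques, $L(K)$ has $O(k)$ entries. Each entry is contained in $U$ or disjoint from it, so testing one vertex decides whether it is a factor. Step 3 therefore takes $O(k(n+m)+k^3)$ operations. The bit lengths were bounded in Section 3.3. ∎
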